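\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\wh}{\widehat}

\begin{document}
\title{\textbf{\Large Minimax Sample Size for Fixed-Width Estimation of the Gini Index under a Shape Constraint}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How many independent observations are needed to guarantee a confidence interval for the Gini index with half-width $d$ and a given level $1-\alpha>1/2$? We study this question for income distributions with a finite mean and an increasing generalized failure rate, allowing atoms at zero and at the top. This nonparametric class contains the gamma, log-normal and Pareto models. If the Gini index is at most $g$, we show that the minimax expected sample size over all sequential procedures has order $d^{-2}$ for $g<1/3$, $d^{-2}\log(1/d)$ for $g=1/3$, $d^{-(1+g)/(1-g)}$ for $1/3<g<1$, and $e^{1/d}$ for $g=1$, as $d\downarrow0$. We find the exact leading constant for $g\le1/3$, using a sharp bound on the asymptotic variance of the sample Gini index in terms of the index itself. Fixed sample sizes attain these orders and constants, and one two-stage procedure attains them without knowledge of $g$.

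\medskip
\noindent\textbf{KeyWords:} Fixed width confidence interval, Gini index, log-concavity, minimax lower bound, Pareto distribution.\\
\noindent\textbf{Classification:} 62L12, 62G15, 62C20, 60E15 and 91B82.
\end{abstract}

\section{Introduction}

A survey meant to measure income inequality has to be large enough for the reported index to have a stated precision. For a non-negative income $X$ with distribution $F$ and mean $0<\mu<\infty$, the Gini index and its usual estimator from i.i.d.\ observations $X_1,\dots,X_n$ are
\[
G_F=\frac{E|X_1-X_2|}{2\mu},\qquad
\wh G_n=\frac{1}{2\bar X_n}\binom n2^{-1}\sum_{i<j}|X_i-X_j| .
\]
We put $\wh G_n=1$ if $\bar X_n=0$. When $X$ has finite variance, $\sqrt n(\wh G_n-G_F)$ is asymptotically normal \citep{hoeffding}, with variance
\[
\xi^2=\mu^{-2}\,\mathrm{Var}\big\{E(|X_1-X_2|\mid X_1)-G_FX_1\big\}.
\]

\citet{cd} asked for an interval with prescribed half-width $d$ and coverage at least $1-\alpha$. Their benchmark is the sample size $C=\lfloor z^2\xi^2/d^2\rfloor+1$, where $z$ is the upper $\alpha/2$ normal quantile. Since $\xi$ is unknown, they sample sequentially. Under conditions on positive and negative moments, they show that the expected sample size is asymptotic to $C$ and that the coverage tends to $1-\alpha$ as $d\downarrow0$. The approach has since been extended to complex surveys by \citet{darku} and \citet{shivam}.

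These results concern one fixed $F$ at a time, so they do not guarantee the coverage at any given $d$. A guarantee requires some restriction on $F$, for the reason found by \citet{bs} in the case of a mean: a tiny mass at a remote point is unlikely to be sampled, yet it moves $G_F$ close to 1. The simulations of \citet{cd} suggest a restriction. They use gamma, log-normal and Pareto incomes, and in all three $\log X$ has an increasing failure rate. This condition involves no moment bound or other constant, and it permits infinite variance.

In this article we determine the cost of a guarantee under that condition. The cost is governed by the level of inequality itself. If $G_F\le g<1/3$, it is an explicit multiple of $d^{-2}$. Above $1/3$ it is a higher power of $1/d$. With no bound on $G_F$ it has order $e^{1/d}$, and this much is needed even for distributions with all positive and negative moments finite. In each case a fixed sample size does as well, in the worst case, as any stopping rule: to first order for $g\le1/3$, and up to a constant factor otherwise.

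Several earlier results are related. \citet{davidson} observed that the normal approximation for $\wh G_n$ deteriorates under heavy tails. \citet{ftc} obtained a stable limit for $\wh G_n$ under a fixed distribution with a regularly varying tail and infinite variance. Our exponent for $1/3<g<1$ is the one that their theorem gives at the Pareto law; what we add is uniformity over the class and a lower bound for every procedure. \citet{lando} proved that $\wh G_n$ is stochastically monotone in the star order, and we use a simple case of this idea. For a mean, lower bounds under moment-type conditions are given by \citet{dllo}, \citet{deep} and \citet{hmn}. The minimaxity of a fixed sample size for a normal mean with known variance is due to \citet{sw}. We know of no earlier minimax result for the Gini index under a shape constraint, and no earlier version of the variance bound in theorem \ref{t:var}.

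Section 2 defines the class and the minimax sample size. Section 3 states the results, section 4 gives some numerical values, and section 5 contains closing remarks. All proofs are in the appendix.

\section{Problem Statement and Minimax Sample Size}

Let $q(s)=F^{-1}(1-e^{-s})$ for $s>0$, where $F^{-1}$ is the left-continuous quantile function. We may write $X=q(T)$ with $T$ standard exponential. Define
\[
\cP=\{F \text{ on }[0,\infty):\ 0<\mu<\infty,\ q\text{ is log-concave}\},\qquad
\cP_g=\{F\in\cP: G_F\le g\},
\]
for $0<g\le1$. The function $q$ may vanish on an initial interval and may be eventually constant, so zero incomes and top-coded incomes are allowed.

If $X$ has a density, $\log q$ is the inverse of the cumulative hazard of $\log X$. The condition then says that $xF'(x)/\{1-F(x)\}$ is nondecreasing, which is the increasing generalized failure rate property \citep{lariviere}. It holds whenever $\log X$ has a log-concave density. Hence $\cP$ contains the gamma, log-normal, Weibull, Pareto, Singh--Maddala and Dagum distributions with finite mean.

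Fix $0<\alpha<1/2$. A \emph{procedure} consists of an almost surely finite stopping time $N$ and an estimate $H$ based on $X_1,\dots,X_N$. Both may be randomized. The procedure is \emph{valid} on $\cP_g$ if
\[
P_F(H-d<G_F<H+d)\ge1-\alpha\qquad\text{for every }F\in\cP_g .
\]
The minimax sample size is
\[
N^*(d,g)=\inf\ \sup_{F\in\cP_g}E_F(N),
\]
with the infimum taken over procedures valid on $\cP_g$. Let $n^*(d,g)$ be the least $n$ for which some procedure with $N\equiv n$ is valid on $\cP_g$. Clearly $N^*\le n^*$.

\section{The Main Results}

We first find the largest value of $\xi^2$, and so of $C$, at a given level of inequality. For $0\le g<1/3$, put
\[
v_P(g)=\frac{4g^2(1-g^2)}{(1-3g)(3-g)},\qquad v(g)=\max\{g(1-g),\,v_P(g)\}.
\]
The function $v$ is continuous and increasing. It equals $g(1-g)$ up to $g_0=2\sqrt{13}-7\approx0.211$, and $v_P(g)$ from there on.

\begin{theorem}\label{t:var}
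If $F\in\cP$ and $G_F<1/3$, then $F$ has finite variance and $\xi^2\le v(G_F)$. Equality holds for the Bernoulli distribution when $G_F\le g_0$, and for the Pareto distribution when $G_F\ge g_0$.
\end{theorem}

Below, $\sim$ means that the ratio tends to 1, and $\asymp$ means that the ratio eventually lies between positive constants depending only on $\alpha$ and $g$.

\begin{theorem}\label{t:main}
Fix $0<\alpha<1/2$ and $0<g\le1$. As $d\downarrow0$:
\begin{itemize}
\item[(i)] if $g<1/3$, then $N^*(d,g)\sim n^*(d,g)\sim z^2v(g)\,d^{-2}$;
\item[(ii)] if $g=1/3$, then $N^*(d,g)\sim n^*(d,g)\sim\frac29z^2\,d^{-2}\log(1/d)$;
\item[(iii)] if $1/3<g<1$, then $N^*(d,g)\asymp n^*(d,g)\asymp d^{-(1+g)/(1-g)}$;
\item[(iv)] if $g=1$, then $N^*(d,g)\asymp n^*(d,g)\asymp e^{1/d}$.
\end{itemize}
Moreover, $N^*(d,1)\ge(1-2\alpha)e^{1/d-1}$ for every $d\le1/3$. For $g\ge g_0$, all the lower bounds remain true if $\cP_g$ is reduced to those members for which $\log X$ has a log-concave density and $E(X^r)<\infty$ for every real $r$.
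\end{theorem}

The last statement shows that no strengthening of the finiteness conditions on moments in \citet{cd} can lower these costs.

\subsection{Procedures Attaining the Bounds}

In cases (i)--(iii), the upper bound is attained by the interval $\wh G_n\pm d$ with a fixed $n$. In case (iv), we move the centre to $\wh G_n+1/\log n$, because the leading error of $\wh G_n$ is a downward bias lying between $0$ and $2/\log n$.

These designs use $g$. If no bound on $G_F$ is known, a fixed design must take order $e^{1/d}$ observations whatever the population. One pilot sample removes this difficulty.

\begin{theorem}\label{t:adapt}
Fix $0<\alpha<1/2$. For all small $d$ there is a two-stage procedure, valid on the whole of $\cP$, whose total sample size $N_d$ has the following property. For every fixed $g\in(0,1]$, the ratio
\[
\sup_{F\in\cP_g}E_F(N_d)\big/N^*(d,g)
\]
stays bounded as $d\downarrow0$. It tends to 1 if $g\le1/3$.
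\end{theorem}

\section{Numerical Illustration}

Table \ref{tab} uses $d=0.01$ and $\alpha=0.1$, the values in the simulations of \citet{cd}. The left half evaluates the leading term in theorem \ref{t:main}(i). These entries are approximations and not finite-sample guarantees. The right half gives rigorous lower bounds. For $g=0.6$, $0.7$ and $0.8$ they follow from lemma \ref{l:two} and \eqref{e:trunc}, with $1/\varepsilon=1.9\times10^5$, $6\times10^6$ and $2\times10^9$ respectively. As a check on the formula for $v_P$, the Pareto law with tail index 5 has $G_F=1/9$, and $v_P(1/9)$ gives $C=686$, the value reported by \citet{cd}.

\begin{table}[ht]
\centering
\caption{Worst-case sample sizes over $\cP_g$ for $d=0.01$ and $\alpha=0.1$}\label{tab}
\begin{tabular}{cc|cc}\hline
$g$ & $z^2v(g)/d^2$ & $g$ & lower bound on $N^*(d,g)$\\ \hline
$1/9$ & 2672 & 0.6 & $1.5\times10^5$\\
0.20 & 4329 & 0.7 & $4.8\times10^6$\\
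0.25 & 9223 & 0.8 & $1.6\times10^9$\\
0.30 & 32827 & 1 & $7.9\times10^{42}$\\ \hline
\end{tabular}
\end{table}

\section{Concluding Remarks}

On $\cP_g$, a guaranteed interval costs order $d^{-2}$ observations in the worst case exactly when $g<1/3$. Sequential sampling cannot improve the worst-case order for any $g$. Its benefit in the minimax sense is that $g$ need not be known.

The lower bounds apply to every model containing $\cP_g$. The upper bounds depend on the shape constraint, which fails for a population whose local Pareto index decreases at the very top. We have not determined the leading constants in cases (iii) and (iv). Also, the second stage in theorem \ref{t:adapt} is defined through a minimax fixed design and is not given in closed form.

\section{Appendix}

By scale invariance we take $\mu=1$, except in the explicit examples used for the lower bounds. The letter $c$ denotes positive constants that may change from line to line and do not depend on $F$, $n$ or $d$. Write $G=G_F$ and
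\[
\theta=1-G,\qquad w(s)=q(s)e^{-s},\qquad A(s)=\int_s^\infty w,\qquad \beta(g)=\frac{2g}{1+g}.
\]
The Pareto law $X=e^{\beta(g)T}$, $g<1$, has Gini index $g$.

The function $w$ is a probability density, and $w\le A\le1$ because $q$ is nondecreasing. For $F\in\cP$, $w$ is log-concave. Hence $A$ is log-concave and $w/A$ is nondecreasing \citep{prekopa}. Let $s_0=\inf\{s:q(s)>0\}$, and let $\gamma$ be the right derivative of $\log q$ on $(s_0,\infty)$. It is non-negative and nonincreasing. The Stieltjes measure $dq$ on $(0,\infty)$ consists of the density $\gamma q$ on $(s_0,\infty)$ and possibly an atom at $s_0$.

From $\theta=E\min(X_1,X_2)$ and $G=\int F(1-F)\,dx$ we get
\begin{equation}\label{e:id}
\theta=\int_0^\infty2e^{-s}w\,ds,\qquad
\int_0^\infty(1-e^{-s})w\,ds=\frac{1+G}2,\qquad
G=\int e^{-s}(1-e^{-s})\,dq(s).
\end{equation}
Put $\psi(x)=E\min(x,X)\in[0,1]$ and
\[
I(x)=\theta x-2\psi(x)+\theta=E|x-X|-Gx-G .
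\]
This is the influence function of $G$, with $EI(X)=0$ and $EI(X)^2=\xi^2$. Let $M_n$ be the U-statistic with kernel $\min(x,y)$, so that $1-\wh G_n=M_n/\bar X_n$. Hoeffding's decomposition is $M_n=\theta+\frac2n\sum_i\{\psi(X_i)-\theta\}+U_n$. Since $\min(X_1,X_2)^2\le X_1X_2$, it gives
\begin{equation}\label{e:lin}
(\wh G_n-G)\bar X_n=\frac1n\sum_{i=1}^nI(X_i)-U_n,\qquad
EU_n^2\le\binom n2^{-1},\qquad \mathrm{Var}(M_n)\le\frac cn .
\end{equation}

\begin{lemma}\label{l:env}
For each $\bar g<1$ there are $c$ and $s_1$ such that every $F\in\cP_{\bar g}$ with $\mu=1$ satisfies $q(s_1)\ge1/c$ and $q(s)\le ce^{\beta(G)s}$ for all $s>0$.
\end{lemma}

\begin{proof}
We have $A(s)-e^{-s}=E(X-1;T>s)\le\frac12E|X-1|\le G$. Define $s_1$ by $e^{-s_1}=(1-\bar g)/2$. Then $A(s_1)\le(1+\bar g)/2$, and $q(s_1)\ge1-A(s_1)\ge(1-\bar g)/2$. By log-concavity, $A(s)\le\{(1+\bar g)/2\}^{s/s_1}$ for $s\ge s_1$. Choose $s_2\ge s_1$, depending only on $\bar g$, so that $A(s_2)\le1/4$. For $s\ge s_2$, \eqref{e:id} gives
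\[
G\ge\gamma(s)\int_0^s(1-e^{-t})w\,dt\ge\gamma(s)\Big\{\frac{1+G}2-A(s)\Big\}.
\]
Thus $\gamma(s)\le\beta(G)+4A(s)$. Integrate this from $s_2$ and use $q(s_2)\le e^{s_2}$.
\end{proof}

If $q(L)>0$, let $F_L$ be the law of the top-coded income $\min\{X,q(L)\}=q(\min(T,L))$. Let $\mu_L$ be its mean and $\theta_L=1-G_{F_L}$. If $F\in\cP$, then $F_L\in\cP$.

\begin{lemma}\label{l:top}
We have $0\le1-\mu_L\le A(L)$ and $0\le\theta_L-\theta\le\theta_LA(L)$. Top-coding a sample at a positive level does not increase $\wh G_n$.
\end{lemma}

\begin{proof}
The first claim is immediate. Top-coding multiplies $w$ by a nonincreasing function and renormalizes it. By Chebyshev's association inequality, this does not decrease $\int2e^{-s}w$. The argument applies to any distribution, including the empirical one, whose Gini index is $(n-1)\wh G_n/n$. Finally, $\theta=E\min(X_1,X_2)\ge\theta_L\mu_L$.
\end{proof}

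\subsection{Proof of Theorem \ref{t:var}}

The case $G=0$ is trivial. Let $F\in\cP$ with $G>0$, and put $\beta=\beta(G)$. The Pareto law with the same mean and Gini index has $w_0(s)=(1-\beta)e^{-(1-\beta)s}$. Define
\[
D(s)=\int_s^\infty(\theta-2e^{-t})w\,dt,\qquad
D_0(s)=\int_s^\infty(\theta-2e^{-t})w_0\,dt=\theta e^{-(1-\beta)s}(1-e^{-s}).
\]
Both functions vanish at $0$ and $\infty$. They are nondecreasing up to $s_*=\log(2/\theta)$ and decreasing afterwards. By \eqref{e:id}, $s_*>s_0$. The last step of the next proof is the sign-change method of \citet{kn}.

\begin{lemma}\label{l:D}
$D\le D_0$ on $(0,\infty)$.
\end{lemma}

\begin{proof}
Put $\rho=1-w/w_0$. Then $\int\rho w_0=\int e^{-t}\rho w_0=0$, and
\[
D_0(s)-D(s)=\int_0^s\rho D_0'=-\int_s^\infty\rho D_0' .
\]
We may assume that $\rho$ is not zero almost everywhere. Since $w/w_0$ is log-concave, $\{\rho<0\}$ is an interval with endpoints $0\le a<b\le\infty$. Also, $\rho$ is non-negative and nonincreasing on $(0,a)$, and non-negative and nondecreasing on $(b,\infty)$.

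For $s\le a$, the function $\rho1_{(0,s)}$ is a non-negative mixture of indicators of intervals $(0,r)$. So $D_0(s)-D(s)$ is a mixture of values $D_0(r)\ge0$. For $s\ge b$ the same argument applies with intervals $(r,\infty)$.

On $(a,b)$, the difference $D_0-D$ decreases to the left of $s_*$ and increases to the right. It therefore remains to check the point $s_*$ when $a<s_*<b$. Let $\chi(u)$ be the affine function that agrees with the convex function $(\theta-2u)^+$ at $u=e^{-a}$ and $u=e^{-b}$. Then
\[
D_0(s_*)-D(s_*)=\int_0^\infty\rho w_0\,\big\{(\theta-2e^{-t})^+-\chi(e^{-t})\big\}\,dt\ge0,
\]
because $\rho$ and the expression in braces are both non-positive on $(a,b)$ and both non-negative outside it.
\end{proof}

\begin{lemma}\label{l:var}
Suppose also that $F$ has finite variance and that $q$ is constant on $[L,\infty)$, where $L=\infty$ is allowed. Then there is $\lambda\in[0,1]$ such that
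\[
\xi^2\le\lambda^2\beta^2\theta^2\int_0^Le^{(2\beta-1)s}(1-e^{-s})^2ds
+G\theta\min\Big\{(1+G)(1-\lambda),\ 1-\frac{\lambda\theta}{2(1+G)}\Big\}.
\]
\end{lemma}

\begin{proof}
Let $f(s)=I(q(s))$, so that $df=(\theta-2e^{-s})\,dq$, and put $R(s)=\int_{(s,\infty)}e^{-t}df(t)$. Since
\[
\mathrm{Cov}(1_{T>t},1_{T>t'})=e^{-t-t'}\int_0^{\min(t,t')}e^s\,ds,
\]
Fubini's theorem gives $\xi^2=\int_0^\infty e^sR(s)^2ds$. This is a form of the variance identity of \citet{ej}.

The function $R$ is nondecreasing on $(0,s_*)$, non-negative on $[s_*,\infty)$, and zero on $[L,\infty)$. Moreover, $R(0+)=-\theta+(2-\theta)q(0+)\ge-\theta$. Hence
\begin{equation}\label{e:split}
\xi^2\le\int_0^Le^s(R^+)^2ds+\theta J,\qquad\text{where } J=\int_0^{s_*}e^sR^-ds .
\end{equation}
Put $\kappa=R(s_*)/D(s_*)\ge0$ and $\lambda=\kappa/\beta$. Define the signed measure $\nu(dt)=e^{-t}dq(t)-\kappa w(t)\,dt$, which has density $(\gamma-\kappa)w$ on $(s_0,\infty)$.

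\emph{The positive part.} For $s\ge s_*$, the ratio $R(s)/D(s)$ is the average of $\gamma$ over $(s,\infty)$ with weight $(\theta-2e^{-t})w$. Since $\gamma$ is nonincreasing, $R(s)/D(s)\le\kappa\le\gamma(s_*)$. In particular $\nu\ge0$ on $(0,s_*]$. For $s<s_*$ it follows that
\begin{equation}\label{e:left}
\kappa D(s)-R(s)=\int_{(s,s_*]}(2e^{-t}-\theta)\,\nu(dt)\ge0 .
\end{equation}
So $R\le\kappa D\le\lambda\beta D_0$ everywhere, by lemma \ref{l:D}. This gives the first term of the bound.

\emph{First bound on $J$.} On $(0,s_*)$ we have $R^-\le\kappa D-R$. Integrating \eqref{e:left} against $e^s$ yields
\[
J\le\int_{(0,s_*]}(1-e^{-t})(2-\theta e^t)\,\nu(dt)\le(1+G)\int_{(0,s_*]}(1-e^{-t})\,\nu(dt).
\]
On $(s_*,\infty)$, the function $(\gamma-\kappa)(\theta-2e^{-t})w$ has integral zero and can change sign only from positive to negative. The ratio $(1-e^{-t})/(\theta-2e^{-t})$ is decreasing there. Hence $\int_{(s_*,\infty)}(1-e^{-t})\,\nu(dt)\ge0$. By \eqref{e:id},
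\[
\int_{(0,\infty)}(1-e^{-t})\,\nu(dt)=G-\kappa(1+G)/2=G(1-\lambda).
\]
Therefore $\lambda\le1$ and $J\le G(1+G)(1-\lambda)$.

\emph{Second bound on $J$.} For $x\ge0$, the identity $x(X_1-X_2)=X_1(x-X_2)-X_2(x-X_1)$ gives $Gx\le E|x-X|$. That is, $I\ge-G$. Direct calculation gives $f(s_*)=2A(s_*)-1-G$, so $A(s_*)\ge1/2$. Both $q(t)$ and $\theta-2e^{-t}$ are nondecreasing, and $E(\theta-2e^{-T}\mid T>s_*)=\theta/2$. Chebyshev's association inequality thus gives $D(s_*)\ge A(s_*)\theta/2\ge\theta/4$.

Choose $r\in[0,s_*]$ with $R<0$ on $(0,r)$ and $R\ge0$ on $(r,\infty)$. By Fubini's theorem and $Ef(T)=0$,
\[
-J=\int_0^re^sR\,ds=E\{f(T)\mid T>r\}.
\]
Since $f$ is smallest at $s_*$, the right side is at least
\[
f(s_*)+E\{f(T)-f(s_*);\,T>s_*\}=f(s_*)+R(s_*)\ge-G+\lambda\beta\theta/4 .
\]
So $J\le G[1-\lambda\theta/\{2(1+G)\}]$. Substituting the two bounds in \eqref{e:split} proves the lemma.
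\end{proof}

Now let $G<1/3$. Then $\beta<1/2$, so the variance is finite by lemma \ref{l:env}. We apply lemma \ref{l:var} with $L=\infty$, noting that
\[
\beta^2\theta^2\int_0^\infty e^{(2\beta-1)s}(1-e^{-s})^2ds=\frac{\beta^2\theta^2}{(1-2\beta)(1-\beta)(3-2\beta)}=v_P(G).
\]

If $G\ge1/4$, then $4G\ge(1-3G)(3-G)$, which means $G\theta(1+G)\le v_P(G)$. Hence $\xi^2\le(\lambda^2+1-\lambda)v_P(G)\le v_P(G)$.

If $G<1/4$, the minimum in lemma \ref{l:var} is at most $1-\lambda^2$. For $\lambda\ge G$ this follows from its first entry. For $\lambda<G$ it follows from the second, because $\theta/\{2(1+G)\}\ge3/10>\lambda$. Hence $\xi^2\le\lambda^2v_P(G)+(1-\lambda^2)G\theta\le v(G)$.

For the Pareto law, $R=\beta D_0$ and so $\xi^2=v_P(G)$. For the Bernoulli law, $P(X=0)=G$ and $I(X)$ takes the values $\theta$ and $-G$, so $\xi^2=G\theta$. \qed

\subsection{Proof of Theorem \ref{t:main}: Upper Bounds}

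For $0<g<1$, put
\[
k_d=\begin{cases}v(g)\,d^{-2},&g<1/3,\\ \frac29d^{-2}\log(1/d),&g=1/3,\\ d^{-(1+g)/(1-g)},&g>1/3.\end{cases}
\]
The next lemma lets the class vary slightly with $d$, as theorem \ref{t:adapt} will require.

\begin{lemma}\label{l:up}
Let $0<g<1$, and let $g_d\ge g$ satisfy $(g_d-g)\log(1/d)\to0$. For fixed $t>0$, put $n=\lceil tk_d\rceil$ and
\[
e(t)=\limsup_{d\downarrow0}\ \sup_{F\in\cP_{g_d}}P_F(|\wh G_n-G_F|\ge d).
\]
If $g\le1/3$, then $e(t)\le2\Phi(-\sqrt t)$. If $g>1/3$, then $e(t)\le\alpha/2$ for large $t$.
\end{lemma}

\begin{proof}
Take any sequence $d\downarrow0$ and any $F=F^{(d)}\in\cP_{g_d}$. Put $\beta=\beta(g)$. We top-code at a level $L\asymp\log(1/d)$, so that $\{\beta(g_d)-\beta\}L\to0$. By lemmas \ref{l:env} and \ref{l:top},
\begin{equation}\label{e:bias}
q(s)\le ce^{\beta s}\ \ (s\le L),\qquad \mu_L\to1,\qquad 0\le G_F-G_{F_L}\le ce^{-(1-\beta)L}.
\end{equation}
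Let $Y_i=\min\{X_i,q(L)\}/\mu_L$, and let $I_L$ and $\xi_L^2$ refer to the law of $Y_i$. Then $|I_L(Y_i)|\le Y_i+2\le ce^{\beta L}$. Outside an event of probability at most $ne^{-L}$, the samples $(X_i)$ and $(Y_i)$ have the same Gini index.

\emph{Case $g\le1/3$.} Take $L=\log n+\frac12\log\log n$. Then $ne^{-L}\to0$, and the bias in \eqref{e:bias} is $o(n^{-1/2})=o(d)$. Also $e^{\beta L}=o(nd)$. Indeed, for $g<1/3$ we have $\beta<1/2$ and $nd\asymp\sqrt n$. For $g=1/3$ we have $e^{\beta L}=\sqrt n(\log n)^{1/4}$ and $nd\asymp\sqrt{n\log n}$.

We claim that $\xi_L^2\le(1+o(1))d^2k_d$. For $g<1/3$ this follows from theorem \ref{t:var}. For $g=1/3$, note that $\beta(x)(1-x)$ is increasing on $[0,0.4]$ and equals $1/3$ at $x=1/3$. Lemma \ref{l:var} applied to $F_L$ then gives $\xi_L^2\le(1/9+o(1))L+1$, and $L\sim2\log(1/d)$.

Thus $(nd)^{-1}\sum_iI_L(Y_i)$ is a sum of independent centred terms that are uniformly $o(1)$, with total variance at most $1/t+o(1)$. By Lindeberg's theorem, each of its subsequential limits is centred normal, possibly degenerate, with variance at most $1/t$. Finally, $\mathrm{Var}(\bar Y_n)\le ce^{\beta L}/n\to0$ and $U_n=o_P(d)$. The result follows from \eqref{e:lin}.

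\emph{Case $g>1/3$.} Take $L=\log(4n/\alpha)$, so that $ne^{-L}=\alpha/4$. Since $\beta>1/2$, \eqref{e:bias} gives $EY_1^2\le cn^{2\beta-1}$. Hence $\bar Y_n\to1$ in probability. The bias and the standard deviation of $n^{-1}\sum_iI_L(Y_i)-U_n$ are both at most $cn^{\beta-1}\le ct^{\beta-1}d$ for small $d$, with $c$ independent of $t$. Here we used $1/(1-\beta)=(1+g)/(1-g)$. Now apply \eqref{e:lin} and Chebyshev's inequality, and take $t$ large.
\end{proof}

Taking $g_d=g$ gives the upper bound in (iii). Taking also any $t>z^2$ gives those in (i) and (ii).

\begin{lemma}\label{l:all}
There is $c=c(\alpha)$ such that, for all large $n$ and all $F\in\cP$, with $\ell=\log n$,
\[
P_F\Big(-\frac c{\ell^2}\le G_F-\wh G_n\le\frac2\ell+\frac c{\ell^2}\Big)\ge1-\frac\alpha2 .
\]
\end{lemma}

\begin{proof}
Fix $b$ with $e^{-b}=\alpha/20$, and let $L$ be $\ell+b$ or $\ell-b$. Suppose for now that $q(L)>0$. Define $Y_i$ as in the previous proof, and let $w_L$ and $M_n$ refer to the $Y_i$. Note that $w_L\le1$, and that $w_L=w/\mu_L$ on $(0,L)$.

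\emph{Bias.} For $t<r<L$, the monotonicity of $w/A$ gives $w(t)A(L)\le w(t)A(r)\le w(r)A(t)\le w(r)$. Averaging over $r\in(t,L)$ yields $w_L(t)A(L)\le1/(L-t)$. By lemma \ref{l:top} and \eqref{e:id},
\begin{equation}\label{e:logbias}
0\le\theta_L-\theta\le\int_0^{L/2}\frac{2e^{-t}}{L-t}\,dt+2e^{-L/2}\le\frac2\ell+\frac c{\ell^2}.
\end{equation}

\emph{Fluctuation.} By log-concavity and Jensen's inequality, $1\ge\int_t^sw_L\ge(s-t)\sqrt{w_L(t)w_L(s)}$ for $t<s$. Splitting the integral for $\theta_L$ at $s/2$ gives $\theta_Lw_L(s)\le8s^{-2}+2e^{-s/2}$. Hence $\theta_Lw_L(s)\le c(1+s)^{-2}$, and
\[
\theta_L^2\,EY_1^2=\theta_L^2\Big\{\int_0^Lw_L^2e^s\,ds+w_L(L)^2e^L\Big\}\le\frac{ce^L}{L^4}.
\]
Together with \eqref{e:lin}, this shows that $V_L=|M_n-\theta_L|+\theta_L|\bar Y_n-1|$ satisfies $EV_L^2\le c\ell^{-4}$.

\emph{Lower inequality.} Put $\wh\theta=1-\wh G_n\ge0$, so that $G_F-\wh G_n=\wh\theta-\theta$. Take $L=\ell+b$. If $q(L)=0$, then $\theta\le2e^{-L}$ and the inequality always holds. Otherwise, outside an event of probability at most $e^{-b}$, no observation is top-coded. In that case
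\[
\wh\theta\ge M_n/\max(\bar Y_n,1)\ge\theta_L-V_L\ge\theta-V_L .
\]

\emph{Upper inequality.} Take $L=\ell-b$. The statistic $\wh\theta$ never exceeds the fraction of positive observations, so $q(L)=0$ implies $E\wh\theta\le e^b/n$. If $q(L)>0$, then $Y_i\le e^L$. Hence $\mathrm{Var}(\bar Y_n)\le e^{-b}$ and $P(\bar Y_n<1/2)\le4e^{-b}$. When $\bar Y_n\ge1/2$, lemma \ref{l:top} gives
\[
\wh\theta\le M_n/\bar Y_n\le\theta_L+2V_L .
\]

The exceptional events above have total probability at most $\alpha/4$. Markov's inequality and \eqref{e:logbias} complete the proof.
\end{proof}

On the event in lemma \ref{l:all}, $|\wh G_n+1/\ell-G_F|\le1/\ell+c/\ell^2\le1/(\ell-c)$. This is less than $d$ once $n\ge e^{c+1}e^{1/d}$, which proves the upper bound in (iv).

\subsection{Proof of Theorem \ref{t:main}: Lower Bounds}

We use the following test for membership in $\cP_g$. Suppose that $\mu<\infty$, and that the log-density of $\log X$ is concave with slope at most $-1/\beta(g)$ on its support. Then the hazard rate of $\log X$ is at least $1/\beta(g)$ there, so $\gamma\le\beta(g)$. By \eqref{e:id}, $G\le\beta(g)(1+G)/2$, which means $F\in\cP_g$.

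The first lemma is the usual two-point argument, stated for stopping times.

\begin{lemma}\label{l:two}
If $F,F'\in\cP_g$ are within total variation distance $\varepsilon$ and $|G_F-G_{F'}|\ge2d$, then every valid procedure has $E_F(N)\ge(1-2\alpha)/\varepsilon$.
\end{lemma}

\begin{proof}
Take i.i.d.\ pairs $(X_i,X_i')$ with marginals $F,F'$ and $P(X_i\ne X_i')\le\varepsilon$. Run the procedure on both sequences with the same randomization, and let $N$ be the stopping time for the first. The probability that $X_i\ne X_i'$ for some $i\le N$ is at most $\sum_i\varepsilon P(N\ge i)=\varepsilon E_F(N)$. Outside this event the two runs give the same interval, and it cannot cover both indices. Hence $2(1-\alpha)\le1+\varepsilon E_F(N)$.
\end{proof}

Let $\beta=\beta(g)$, and let $\Pi_\varepsilon$ be the law of $U^{-\beta}$ with $U$ uniform on $(\varepsilon,1)$. It belongs to $\cP_g$ by the test above. For $\varepsilon'<\varepsilon$, the laws $\Pi_\varepsilon$ and $\Pi_{\varepsilon'}$ are within total variation distance $\varepsilon$, and $G_{\Pi_{\varepsilon'}}\to g$ as $\varepsilon'\downarrow0$. So lemma \ref{l:two} gives $N^*(d,g)\ge(1-2\alpha)/\varepsilon$ whenever $1-G_{\Pi_\varepsilon}>1-g+2d$.

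\medskip\noindent\emph{Part (iii).} Let $U_1,U_2$ be independent and uniform on $(0,1)$. Then $E\min_iU_i^{-\beta}=(1-g)/(1-\beta)$, and the event $\{\min_iU_i\le\varepsilon\}$ contributes at most $2\varepsilon/(1-\beta)$ to this expectation. The mean of $\Pi_\varepsilon$ is $(1-\varepsilon^{1-\beta})/\{(1-\beta)(1-\varepsilon)\}$. Therefore
\begin{equation}\label{e:trunc}
1-G_{\Pi_\varepsilon}\ge\frac{1-g-2\varepsilon}{1-\varepsilon^{1-\beta}} .
\end{equation}
Choose $\varepsilon$ with $\varepsilon^{1-\beta}=3d/(1-g)$. Then $\varepsilon=o(d)$, and the right side is $1-g+3d+o(d)$. This proves the lower bound in (iii).

\medskip\noindent\emph{Part (iv).} Here $\beta=1$. With $\varepsilon=e^{-L}$, direct integration gives
\[
1-G_{\Pi_\varepsilon}=\frac2L-\frac2{e^L-1}.
\]
For $d\le1/3$, take $L=1/d-1\ge2$. Then $e^L-1>L(L+1)$, so the right side exceeds $2/(L+1)=2d$. Hence $N^*(d,1)\ge(1-2\alpha)e^{1/d-1}$.

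\medskip
For the exact constants we need a local version of the theorem of \citet{sw}. The proof adapts the normal-prior argument of \citet{wolfowitz}.

\begin{lemma}\label{l:local}
Let $k=k(d)\to\infty$. Suppose that for each $B>0$ and all small $d$ there are laws $F_{d,h}\in\cP_g$, $|h|\le B$, with $dF_{d,h}/dF_{d,0}=\exp\{hZ_d-\Lambda_d(h)\}$. Suppose also that, uniformly in $|h|\le B$,
\[
k\Lambda_d''(h)\to1,\qquad \frac1d\,\frac{\partial}{\partial h}G_{F_{d,h}}\to1 .
\]
Then $\liminf_{d\downarrow0}N^*(d,g)/k\ge z^2$.
\end{lemma}

\begin{proof}
Centre $Z_d$ under $F_{d,0}$, so that $k\Lambda_d(h)\to h^2/2$ uniformly. The function $p(t)=2\Phi(\sqrt t)-1$ is concave. With $a=p'(z^2)>0$, we have
\[
p(t)\le\bar p(t):=1-\alpha+a(t-z^2)\qquad(t\ge0).
\]
Fix $\sigma$ and $B$ with $\delta:=2\Phi(-B/(3\sigma))<1/2$. Give $h$ the prior $N(0,\sigma^2)$ conditioned on $[-B,B]$. Consider any valid procedure, and put $t=N/k$ and $W=\sum_{i\le N}Z_d(X_i)$. The terms $o(1)$ below are uniform over procedures and data.

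The posterior density of $h$ at stopping is proportional to $\exp\{hW-N\Lambda_d(h)-h^2/(2\sigma^2)\}$. Let $t_0=z^2+1/a$. When $t\le t_0$, this density is within a factor $1+o(1)$ of that of $N(\bar h,\tau^2)$ conditioned on $[-B,B]$, where $\tau^{-2}=t+\sigma^{-2}$ and $\bar h=\tau^2W$. The values of $h$ whose Gini index is covered form an interval of length at most $2+o(1)$. There are three cases.

If $t>t_0$, the posterior coverage is at most $1\le\bar p(t)$.

If $t\le t_0$ and $|\bar h|\le2B/3$, then $N(\bar h,\tau^2)$ gives mass at least $1-\delta$ to $[-B,B]$, since $\tau\le\sigma$. The posterior coverage is therefore at most $p(t+\sigma^{-2})+2\delta+o(1)$.

If $t\le t_0$ and $|\bar h|>2B/3$, the conditioned normal law gives mass at least $1-\delta$ to $\{|h|>B/3\}$. Indeed, it gives at least this mass to $(B/3,B]$ when $\bar h=2B/3$, it is stochastically increasing in $\bar h$, and negative $\bar h$ is symmetric. The prior mass of $\{|h|>B/3\}$ is at most $\delta$. So this case has probability at most $2\delta+o(1)$.

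Averaging over the prior and the data, we obtain
\[
1-\alpha\le1-\alpha+a\{E(t)+\sigma^{-2}-z^2\}+4\delta+o(1).
\]
Since $E(t)\le\sup_FE_F(N)/k$, the lemma follows on letting $d\downarrow0$, then $B\to\infty$, and then $\sigma\to\infty$.
\end{proof}

For a general mean $\mu$, the influence function is $I(x)=\{\theta x-2\psi(x)\}/\mu+\theta$, with $0\le\psi\le\mu$. Along an exponential family with statistic $Z$, the derivative of $G$ is $\mathrm{Cov}\{I(X),Z(X)\}$. In the families below this follows by differentiating $\mu$ and $E\min(X_1,X_2)$ under the integral sign.

\medskip\noindent\emph{Part (i).} Fix $0<g'<g$ and $0<\eta<1$. Let $F$ be either
\begin{itemize}
\item[(a)] the Bernoulli law with $P(X=0)=g'$, or
\item[(b)] the law with density proportional to $x^{-1-1/\beta(g')}e^{-\eta x}$ on $[1,1/\eta]$.
\end{itemize}
In both cases $F\in\cP_{g'}$, and $I$ is bounded on the support. The tilted law proportional to $e^{\varepsilon I}dF$ lies in $\cP$ for small $|\varepsilon|$. In case (a) it is again Bernoulli. In case (b) the log-density of $y=\log X$ is $-y/\beta(g')-\eta e^y+\varepsilon I(e^y)$ plus a constant. This is concave for small $|\varepsilon|$, because $I(e^y)$ has a bounded second derivative on the support. By continuity, the tilted law has Gini index below $g$ for small $|\varepsilon|$.

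In case (a), $\xi^2=g'(1-g')$. In case (b), $\xi^2\to v_P(g')$ as $\eta\downarrow0$ by dominated convergence, since $\beta(g')<1/2$. In particular, $\xi^2>0$ for small $\eta$. Lemma \ref{l:local} applies with $F_{d,0}=F$, $Z_d=(d/\xi^2)I$ and $k=\xi^2/d^2$. It gives $\liminf d^2N^*(d,g)\ge z^2\xi^2$. Letting $\eta\downarrow0$ and $g'\uparrow g$ proves (i).

\medskip\noindent\emph{Part (ii).} For $\eta>0$, consider the density proportional to $x^{-3}e^{-\eta x}$ on $[1,\infty)$. This law belongs to $\cP_{1/3}$. As $\eta\downarrow0$, we have $\mu\to2$, $\theta\to2/3$ and $\mathrm{Var}(X)\sim2\log(1/\eta)$. Since $|\mathrm{Cov}\{\psi(X),X\}|\le\mu^2$,
\[
-\frac{\partial G}{\partial\eta}=\frac{\theta\,\mathrm{Var}(X)-2\,\mathrm{Cov}\{\psi(X),X\}}{\mu}\sim\frac23\log(1/\eta).
\]
Put $\varepsilon_d=3d/\{2\log(1/d)\}$, and let $F_{d,h}$ be the law with $\eta=d-h\varepsilon_d$. Then $Z_d(x)=\varepsilon_dx$. Uniformly for bounded $h$, we have $\eta\sim d$, and so $\partial G/\partial h\sim d$ and $\Lambda_d''(h)\sim2\varepsilon_d^2\log(1/d)=1/k_d$. Lemma \ref{l:local} proves (ii).

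\medskip
The Bernoulli laws are needed only when $g<g_0$. For every other law used in this subsection's lower bounds, $\log X$ has a log-concave density and all real moments of $X$ are finite. This proves the last statement of theorem \ref{t:main}. \qed

\subsection{Proof of Theorem \ref{t:adapt}}

Write $\|\cdot\|$ for the supremum norm.

\begin{lemma}\label{l:mod}
Let $0<g<1$ and $\beta=\beta(g)$. For all small $\eta$, if $F\in\cP_g$, $\tilde F\in\cP$ and $\|F-\tilde F\|\le\eta$, then $|G_F-G_{\tilde F}|\le c\eta^{1-\beta}$.
\end{lemma}

\begin{proof}
Rescale both laws by the same factor so that $F$ has mean 1. Let $\tilde q$ correspond to $\tilde F$, and put $L=\log\{1/(2\eta)\}$. For $s\le L$ we have $\tilde q(s)\le q(s+\log2)$ and $q(s)\le\tilde q(s+\log2)$. By lemma \ref{l:env}, both $q(L)$ and $\tilde q(L)$ are at most $x:=ce^{\beta L}$, while $\tilde q(s_1+\log2)\ge1/c$. By concavity, the slope of $\log\tilde q$ beyond $L$ is at most $\beta+O(1/L)\le(1+\beta)/2$. Hence
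\[
\int_x^\infty(1-\tilde F)\le\int_L^\infty\tilde q(s)e^{-s}ds\le c\eta^{1-\beta},
\]
and the same bound holds for $F$. For $j=1,2$, the integrals $\int_0^\infty(1-F)^j$ and $\int_0^\infty(1-\tilde F)^j$ therefore differ by at most $2x\eta+c\eta^{1-\beta}=O(\eta^{1-\beta})$. The lemma follows from $1-G_F=\int(1-F)^2\big/\int(1-F)$.
\end{proof}

Put $\delta_d=2e^{-2/d}$, and take $d$ small enough that $\delta_d<\alpha/2$. The procedure is as follows.

\medskip\noindent\textbf{Stage 1:} Draw $m=\lceil d^{-3/2}\rceil$ observations, with empirical distribution $\wh F_m$. Let $\wh g$ be the least element of $\{\min(jd,1):j\ge1\}$ that is at least $G_{\tilde F}$ for every $\tilde F\in\cP$ with $\|\tilde F-\wh F_m\|\le d^{1/4}$.

\noindent\textbf{Stage 2:} On a new sample, run a fixed-size procedure that is valid on $\cP_{\wh g}$ at error level $\alpha-\delta_d$ and has the least sample size among such procedures.

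\medskip
The variable $\wh g$ takes finitely many values. The events $\{\wh g>u\}$ are projections of Borel sets, so they are universally measurable. By lemma \ref{l:all}, the second stage exists and never uses more than $ce^{1/d}$ observations.

By \citet{massart}, $P(\|\wh F_m-F\|>\eta)\le2e^{-2m\eta^2}$ for every $F$ and $\eta>0$. So the event $\{\|\wh F_m-F\|\le d^{1/4}\}$ has probability at least $1-\delta_d$. If $F\in\cP$, then $F\in\cP_{\wh g}$ on this event. Hence the procedure is valid on $\cP$.

For $g=1$, the bound $N_d\le m+ce^{1/d}$ suffices. Let $g<1$ and $F\in\cP_g$. On the same event, lemma \ref{l:mod} gives $\wh g\le g_d:=g+cd^{(1-\beta(g))/4}$, and this $g_d$ satisfies the hypothesis of lemma \ref{l:up}. Fix any $t>z^2$ if $g\le1/3$, and a large $t$ otherwise. Then $e(t)<\alpha$, so for small $d$ the second stage uses at most $\lceil tk_d\rceil$ observations on that event. Therefore
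\[
\sup_{F\in\cP_g}E_F(N_d)\le m+\lceil tk_d\rceil+c\,\delta_de^{1/d}=(t+o(1))k_d .
\]
The left side is at least $N^*(d,g)$, because the procedure is valid on $\cP_g$. Comparison with theorem \ref{t:main} completes the proof. \qed

\end{document}
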